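# A Short Proof of Half-integrality in Network Synthesis with Tree-metric Costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Network synthesis asks for the cheapest edge-capacities that meet prescribed cut requirements. Hau, Hirai, and Tsuchimura extended a theorem of Gomory and Hu by showing that, for an evenly-normal skew-supermodular requirement and a tree-metric cost, the optimal value has a closed form and is attained by an integral solution. They found such a solution in $O(n\theta+n^2)$ time, where $n$ is the number of nodes and $\theta$ is the time for one evaluation of the requirement.

We prove their theorem, with the same running time, by one induction that shrinks two nodes and then separates them again. The proof needs no path decomposition, no tree representation, and no count of crossing sets.

## 1 Introduction

Let $V$ be a set of $n\ge 1$ nodes, and let $K_V$ be the complete graph on $V$. For $X\subseteq V$, we write $\delta X$ for the set of edges with exactly one end in $X$, and $1_{\delta X}$ for its incidence vector. For an edge-capacity $x:E(K_V)\to\mathbf R_+$, put $x(\delta X):=\sum_{e\in\delta X}x(e)$.

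Throughout, a requirement is a function $f:2^V\to\mathbf Z_+$ that vanishes on $\emptyset$ and $V$ and is *symmetric*:

$$f(X)=f(V\setminus X)\qquad(X\subseteq V).\tag{1.1}$$

Together with an edge-cost $a:E(K_V)\to\mathbf R_+$, it defines the linear program

$$\mathrm{NSP}[f]:\qquad \text{Min. }\sum_{e\in E(K_V)}a(e)x(e)\quad\text{s.t.}\quad x\ge0,\quad x(\delta X)\ge f(X)\ \ (X\subseteq V).$$

In the classical *network synthesis problem*, each pair $ij$ of nodes must be able to exchange a flow of value $r_{ij}\in\mathbf Z_+$. This is the case $f=R$, where $R(X)$ is the largest $r_{ij}$ with $ij\in\delta X$, and $R(\emptyset)=R(V)=0$. Gomory and Hu solved it for unit costs.

**Theorem 1.1** ([4]). *If every edge has cost $1$, then* $\mathrm{NSP}[R]$ *has optimal value $\frac12\sum_{i\in V}R(\{i\})$, and a half-integral solution attains this value.*

Hau, Hirai, and Tsuchimura [5] identified more general conditions on $f$ and $a$ under which such a result holds. A requirement $f$ is *skew-supermodular* if

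$$f(X)+f(Y)\le\max\{f(X\cup Y)+f(X\cap Y),\ f(X\setminus Y)+f(Y\setminus X)\}\qquad(X,Y\subseteq V).\tag{1.2}$$

In their terminology, it is *evenly-normal* if

$$f(X)+f(Y)-f(X\cup Y)\in2\mathbf Z_+\qquad(X,Y\subseteq V,\ X\cap Y=\emptyset),\tag{1.3}$$

and *normal* if the expression in (1.3) is only required to be nonnegative.

A family of subsets of $V$ is *laminar* if any two members are nested or disjoint. It is *cross-free* if any two members are nested, are disjoint, or have union $V$. A *tree metric* is a nonnegative combination of the vectors $1_{\delta X}$ over a cross-free family; these are exactly the costs given by distances in a weighted tree. Our subject is the main theorem of [5].

**Theorem 1.2** ([5, Theorem 1.2]). *Let $f$ be an evenly-normal skew-supermodular requirement. Let the cost be given as $a=\sum_{X\in\mathcal F}l(X)1_{\delta X}$, with $\mathcal F$ cross-free and $l:\mathcal F\to\mathbf R_+$. Then:*

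(1) $\mathrm{NSP}[f]$ *has optimal value $\sum_{X\in\mathcal F}l(X)f(X)$.*

(2) *An integral solution attains this value.*

*Such a solution can be computed in $O(n\theta+n^2)$ time, where $\theta$ is the time for one evaluation of $f$.*

Our contribution is a simpler proof. We choose two nodes that no member of $\mathcal F$ separates, apart from singletons and their complements. We shrink them to one node and solve the smaller problem. We then share the edges at that node between the two original nodes, and add edges between the two so that their degrees are right. Any way of sharing that gives these degrees works, and one application of (1.2) proves it.

Section 2 compares this argument with earlier ones and recalls how half-integrality follows. Section 3 contains the proof and the algorithm, and uses no result from the references.

## 2 Related work and application

**Related work.** The only earlier proof of the full Theorem 1.2 that we know is the original one [5, Section 3]. It seeks a feasible solution that is tight on $\mathcal F$, and proceeds in three stages.

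1. The family $\mathcal F$ is enlarged to a maximal cross-free family, which is represented by a trivalent tree.
2. The values of $f$ are placed on the edges of this tree and decomposed into weighted leaf-to-leaf paths. Paths are removed one at a time, and a parity and triangle condition is shown to survive each removal [5, Lemma 3.2].
3. The solution read off from the paths is shown to be feasible by uncrossing a violated set that crosses the fewest members of the family [5, Lemma 3.1]. This stage quotes a further lemma, that uncrossing lowers the number of crossings [9, Lemma 23.15].

We keep the aim of a solution tight on $\mathcal F$, and two local computations also have counterparts in [5]. The half-sums (3.1) below appear in its second stage, and our last estimate is a special case of the uncrossing inequality in its third stage.

The saving comes from applying that inequality only against a two-element set $Y$. If $X$ contains exactly one element of $Y$, then two of the four sets on the right of (1.2) are singletons, and the other two are sets of the shrunken instance. All four are already known to satisfy their constraints. So we need no extremal choice of a violated set and no lemma on crossing numbers. The same induction step constructs the solution, which removes the first two stages as well.

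The reduction itself has familiar relatives. Merging two neighboring leaves is the basic step of tree reconstruction methods such as Neighbor-Joining [7]. Shrinking tight sets is a standard device in proofs of splitting-off theorems; see Frank [2].

Splitting-off gives several results that overlap with Theorem 1.2. As discussed in [5], half-integrality is due to Frank [1] for $f=R$ with costs of the form $a(ij)=b(i)+b(j)$, and to Szigeti [8] for arbitrary skew-supermodular $f$ with unit costs. Hirai and Nitta [6] solve the integer problem for $f=R$ and tree-metric costs, provided $R\ge2$ on the cuts defined by the edges of the tree. Their method rests on Mader's splitting-off theorem and takes $O(n^7)$ time. Each of these results restricts either the requirement or the cost more than Theorem 1.2 does.

**Application to half-integrality.** We recall the following consequences from [5]. Let $f$ be normal and skew-supermodular, and let $a$ be a tree metric. Theorem 1.2 applies to $2f$, and halving the resulting solution gives a half-integral optimum of $\mathrm{NSP}[f]$. Rounding it up at most doubles each entry, and so gives a 2-approximation for the integer problem.

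The function $R$ is normal, and it is skew-supermodular [3, Lemma 8.1.9]. The unit cost equals $\frac12\sum_{i\in V}1_{\delta\{i\}}$. Hence Theorem 1.1 follows too.

## 3 Proof

Graphs may have parallel edges but no loops, so a graph on $V$ is the same as an integral edge-capacity. We write $d(X)$ for the number of edges with exactly one end in $X$, and $f(u)$ for $f(\{u\})$.

**Lemma 3.1.** *Let $f$ be an evenly-normal skew-supermodular requirement on $V$, and let $\mathcal L\subseteq2^V$ be laminar. Then some graph on $V$ satisfies $d(X)\ge f(X)$ for all $X\subseteq V$, with equality whenever $X\in\mathcal L$ or $|X|\le1$.*

*Proof.* We use induction on $|V|$. If $|V|=1$, then $f=0$ and the edgeless graph suffices. Otherwise, let $S$ be minimal among the members of $\mathcal L\cup\{V\}$ with at least two elements, and take a two-element set $Y=\{u,v\}\subseteq S$. Call a set *separating* if it contains exactly one of $u,v$. A separating member of $\mathcal L$ is a proper subset of $S$ by laminarity, so it is $\{u\}$ or $\{v\}$.

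Shrink $Y$ to a single node $w$. The subsets of the new ground set correspond to the non-separating subsets of $V$, and this correspondence preserves unions, intersections, and complements. Hence $f$ and $\mathcal L$, restricted to non-separating sets, satisfy the hypotheses on the new ground set. Let $G'$ be the graph given by induction. In it, $w$ has degree $f(Y)$.

Put

$$\alpha:=\frac{f(u)+f(Y)-f(v)}2,\qquad \beta:=\frac{f(v)+f(Y)-f(u)}2,\qquad \gamma:=\frac{f(u)+f(v)-f(Y)}2.\tag{3.1}$$

These are nonnegative integers, by symmetry and (1.3) applied to each pair among the disjoint sets $\{u\}$, $\{v\}$, $V\setminus Y$. Since $\alpha+\beta=f(Y)$, we may attach any $\alpha$ of the edges at $w$ to $u$, and the other $\beta$ to $v$. Then add $\gamma$ edges between $u$ and $v$.

In the resulting graph on $V$, the node $u$ has degree $\alpha+\gamma=f(u)$, and $v$ has degree $\beta+\gamma=f(v)$. Every non-separating set has the same cut size as in $G'$. This gives all the required equalities, and the inequality for every non-separating set.

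It remains to consider a separating set $X$. By symmetry, assume $u\in X$ and $v\notin X$. Adding $v$ to $X$ removes the $\gamma$ edges $uv$ from the cut and brings in at most $\beta$ edges. Deleting $u$ from $X$ removes the same $\gamma$ edges and brings in at most $\alpha$. The resulting sets $X\cup Y$ and $X\setminus Y$ are non-separating, so

$$\begin{aligned}
d(X)&\ \ge\ d(X\cup Y)+\gamma-\beta\ \ge\ f(X\cup Y)+f(u)-f(Y),\\
d(X)&\ \ge\ d(X\setminus Y)+\gamma-\alpha\ \ge\ f(X\setminus Y)+f(v)-f(Y).
\end{aligned}$$

As $X\cap Y=\{u\}$ and $Y\setminus X=\{v\}$, inequality (1.2) says that one of the two right-hand sides is at least $f(X)$. □

**Proof of Theorem 1.2.** Every feasible $x$ has cost

$$\sum_{e}a(e)x(e)=\sum_{X\in\mathcal F}l(X)\,x(\delta X)\ \ge\ \sum_{X\in\mathcal F}l(X)f(X).\tag{3.2}$$

Fix a node, and replace each member of $\mathcal F$ containing it by its complement. The new family $\mathcal L$ is cross-free, and no two of its members have union $V$, so it is laminar. Lemma 3.1 gives an integral feasible $x$ with $x(\delta X)=f(X)$ on $\mathcal L$, and hence on $\mathcal F$ by symmetry. This $x$ attains equality in (3.2), which proves (1) and (2). The running time is established next. □

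**Algorithm for Theorem 1.2.** We carry out the induction with edge multiplicities, counting each arithmetic operation as one step.

A laminar family has $O(n)$ members, and therefore so does $\mathcal F$. In $O(n^2)$ time, write the members of $\mathcal L\cup\{V\}$ as the rows of a 0–1 table, with one column per node, in order of nondecreasing size. The table has the following property, which survives the deletion of rows and columns:

$$\text{if row $A$ precedes row $B$, then } A\subseteq B \text{ or } A\cap B=\emptyset.\tag{3.3}$$

Now run this recursive procedure.

**step 1:** If only one node is left, return the edgeless graph.

**step 2:** While the first row has at most one element, delete it. Then choose distinct nodes $u,v$ in the first row, and compute $\alpha$ and $\gamma$ by (3.1).

**step 3:** Delete column $v$, rename column $u$ as $w$, and recursively obtain a solution $x'$ of the shrunken instance.

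**step 4:** Set $x(uv):=\gamma$ and $t:=\alpha$. For each node $z\ne w$ of the shrunken instance in turn, set
$$x(uz):=\min\{t,x'(wz)\},\qquad x(vz):=x'(wz)-x(uz),\qquad t:=t-x(uz).$$
Keep all other entries of $x'$ in place, and return $x$.

The deletions in step 2 are harmless, because Lemma 3.1 gives equality on all sets with at most one element. The last row is the whole current ground set, so it is never deleted. By (3.3), the row from which $u,v$ are chosen is a valid choice of $S$, and no remaining row separates $u$ from $v$. Thus step 3 performs the shrinking in the proof of Lemma 3.1, and step 4 performs the sharing of edges.

There are $n-1$ shrinkings. Each inspection of a row takes $O(n)$ time and is followed by a row deletion or a shrinking, so all inspections take $O(n^2)$ time. With each current node we store the set of original nodes that it represents. The remaining work per shrinking is then three evaluations of $f$ and $O(n)$ operations. The total is $O(n\theta+n^2)$, which completes the proof of Theorem 1.2.

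**Remark 3.2.** For $n\ge2$, the output has at most $2n-3$ nonzero entries. Indeed, there is at most one when $n=2$. In step 4, at most one node $z$ has both $x(uz)>0$ and $x(vz)>0$. Counting also the edge $uv$, each further node adds at most two nonzero entries.

## References

[1] A. Frank, Augmenting graphs to meet edge-connectivity requirements, *SIAM Journal on Discrete Mathematics* **5** (1992), 25–53.

[2] A. Frank, On a theorem of Mader, *Discrete Mathematics* **101** (1992), 49–57.

[3] A. Frank, *Connections in Combinatorial Optimization*, Oxford University Press, Oxford, 2011.

[4] R. E. Gomory and T. C. Hu, Multi-terminal network flows, *Journal of the Society for Industrial and Applied Mathematics* **9** (1961), 551–570.

[5] T. N. Hau, H. Hirai, and N. Tsuchimura, On half-integrality of network synthesis problem, *Journal of the Operations Research Society of Japan* **57** (2014), 63–73. Statement numbers refer to the manuscript of April 2014 (version 3).

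[6] H. Hirai and M. Nitta, On integer network synthesis problem with tree-metric cost, arXiv:1706.08015, 2017.

[7] N. Saitou and M. Nei, The neighbor-joining method: A new method for reconstructing phylogenetic trees, *Molecular Biology and Evolution* **4** (1987), 406–425.

[8] Z. Szigeti, Hypergraph connectivity augmentation, *Mathematical Programming, Series B* **84** (1999), 519–527.

[9] V. V. Vazirani, *Approximation Algorithms*, Springer-Verlag, Berlin, 2001.
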